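# Weighted angular synchronization on planar graphs can be solved up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest recovery guarantees for weighted angular synchronization concern the solution of an NP-hard least squares problem. The eigenvector and semidefinite relaxations reproduce some of these guarantees, but they do not solve the problem. Already on a planar grid, their values can fall below the optimum by a factor logarithmic in the dimension. We give a randomized polynomial-time algorithm that solves the least squares problem up to an absolute constant factor on every planar graph. The weights and the measurements are arbitrary, and no condition on the noise level or the spectral gap is needed. The result extends to two-dimensional ptychography with half-overlapping windows, for every window size and every distribution of magnitudes.

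## 1 Introduction

Angular synchronization asks for a vector $x$ in the torus $\mathbb T^d=\{z\in\mathbb C^d:|z_\ell|=1\}$, given unimodular measurements $\hat X_{\ell,j}\approx x_\ell x_j^*$ on the edges of a graph $G=(V,E)$. When the measurements differ in reliability, one assigns weights $w_{\ell,j}>0$ and considers the least squares problem (LSP)

$$
\mathrm{OPT}=\min_{z\in\mathbb T^d}f(z),\qquad f(z)=\sum_{\{\ell,j\}\in E}w_{\ell,j}\,|z_\ell-\hat X_{\ell,j}z_j|^2 . \tag{1}
$$

In ptychography the weights come from the magnitudes of the object, and they can vary without bound [11, 17].

The LSP is NP-hard [24]. Following Singer [22], it is usually replaced by an eigenvector relaxation (ER) or a semidefinite relaxation (SDP). Work on these relaxations has taken two directions.

The first direction looks for conditions under which the SDP returns the exact solution. For Gaussian noise on the complete graph, such conditions are known up to nearly the optimal noise level [4, 25]. The deterministic conditions for general graphs require the noise to be small relative to the spectral gap [11, 20]. This is restrictive for the local graphs that arise in imaging.

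The second direction allows arbitrary noise. The approximation ratio $\pi/4$ of [23, 24] concerns a maximization form of (1) and gives no relative bound when OPT is small. The Cheeger inequality of [5] loses a square root or a factor depending on the spectral gap. Filbir, Krahmer and Melnyk [11] proved Euclidean error bounds for the weighted LSP and ER. Their bound for the LSP rests on a stronger inequality: the weighted error in the phase differences is at most a constant times the weighted noise. This inequality involves no spectral gap, and it controls the magnitude-weighted errors that they propose for ptychography. However, they obtain it for a unimodular estimate only by solving the LSP.

As we explain in Section 2, an algorithm satisfies this inequality for all data exactly when it approximates (1) within a constant factor. We construct such an algorithm for all weighted planar graphs, and then for a standard two-dimensional ptychographic scan. To our knowledge, no constant factor was known even for the unweighted square grid.

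## 2 Problem setup and previous results

Let $X$ be the restriction of $xx^*$ to $E$, let $R_{\ell,j}=w_{\ell,j}^{1/2}$, and let $\circ$ denote the entrywise product. The matrix $\hat X$ is Hermitian, so $f(x)=\frac12\|R\circ(\hat X-X)\|_F^2$. We measure the error in the phase differences by

$$
\mathcal D(z,x)=\sum_{\{\ell,j\}\in E}w_{\ell,j}|x_\ell^*z_\ell-x_j^*z_j|^2=\sum_{\{\ell,j\}\in E}w_{\ell,j}|z_\ell z_j^*-x_\ell x_j^*|^2 .
$$

**Theorem 2.1** ([11, Theorem 3.1 and its proof]). *Let $\tau_G>0$ be the spectral gap of the weighted Laplacian. Every minimizer $\tilde x$ of (1) satisfies*

$$
\mathcal D(\tilde x,x)\le 2\|R\circ(\hat X-X)\|_F^2,\qquad \min_\vartheta\|\tilde x-e^{i\vartheta}x\|_2\le \frac{2\|R\circ(\hat X-X)\|_F}{\sqrt{\tau_G}} .
$$

The triangle inequality gives

$$
\mathcal D(z,x)\le 2f(z)+2f(x),\qquad f(z)\le 2f(x)+2\mathcal D(z,x). \tag{2}
$$

Under adversarial noise, any vector can be the ground truth, including $\tilde x$. So, up to constants, the first bound of Theorem 2.1 holds for $z$ and all $x$ if and only if $f(z)\le C\,\mathrm{OPT}$.

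The SDP replaces the numbers $z_\ell$ in (1) by unit vectors $v_\ell\in\mathbb C^d$. Rounding by the phases of a Gaussian projection loses a factor $O(\log d)$, because $\mathbb E[|\gamma|^{-2};|\gamma|\ge 1/d]=O(\log d)$ for a standard complex Gaussian $\gamma$.

No comparison with the SDP value can do better. Take an $L\times L$ grid with unit weights and measurements $1$. Tie its boundary to one extra vertex by very heavy edges whose measurements wind once around the circle. This graph is planar. Unit vectors can fill the grid along a hemisphere at cost $O(1)$. A unimodular vector must contain a vortex, whose cost is of order $\log L$ [2, 6]. The ER value is no larger than the SDP value.

Planarity is known to help in two related problems. The analogue of (1) with signs in place of phases can be solved by matching [16]. Phase unwrapping, in which only integer corrections are chosen, can be treated by minimum cost flow [10]. The LSP also has a formulation in integer variables [8], but it is a closest vector problem in which all the variables interact.

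We use two results beyond standard facts about flows and convex optimization.

**Theorem 2.2** (shortcut partitions [9]). *There is an absolute integer $h\ge1$ with the following property. Given a connected planar graph with edge lengths and a number $\Delta>0$, one can partition its vertices in polynomial time into clusters such that:*

1. *each cluster induces a connected subgraph of diameter at most $\Delta$;*
2. *vertices at distance at most $\Delta$ are at most $h$ edges apart after the clusters are contracted.*

Zero lengths are handled by a small perturbation, after doubling $h$.

For a graph with edge lengths and a set $\mathcal R$ of vertex pairs, let $\operatorname{opt}(\mathcal R)$ be the least length of a forest that connects each pair. Let $\operatorname{dist}_F$ denote distance after the edges of $F$ are given length zero.

**Theorem 2.3** (strict cost sharing [12, 15]). *There are absolute constants $\alpha,\beta$ and a deterministic polynomial-time algorithm that returns a forest $F(\mathcal R)$ connecting each pair of $\mathcal R$. Its length is at most $\alpha\operatorname{opt}(\mathcal R)$, and*

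$$
\sum_{a\in\mathcal R}\operatorname{dist}_{F(\mathcal R\setminus\{a\})}(a)\le\beta\operatorname{opt}(\mathcal R).
$$

## 3 Constant factor guarantees

For statements about running time, we assume that the weights are rational and that the measured angles are rational multiples of $2\pi$.

**Theorem 3.1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm which, for every planar graph, all weights and all measurements, returns $z\in\mathbb T^d$ with*

$$
\mathbb E f(z)\le C\cdot\mathrm{OPT}.
$$

The expectation is over the randomness of the algorithm. The best of $t$ runs satisfies $f(z)\le 2C\,\mathrm{OPT}$ with probability at least $1-2^{-t}$.

The first consequence is that one computable vector has the guarantees of the LSP in all weighted error metrics at once. For vertex weights $\mu_\ell\ge0$, let $\tau_\mu$ be the largest constant such that

$$
\sum_{E}w_{\ell,j}|v_\ell-v_j|^2\ge\tau_\mu\min_{\gamma\in\mathbb C}\sum_\ell\mu_\ell|v_\ell-\gamma|^2\qquad\text{for all }v\in\mathbb C^d.
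$$

**Corollary 3.2.** *On a planar graph, with probability at least $1-2^{-t}$, the best of $t$ runs satisfies*

$$
\mathcal D(z,x)\le C'\|R\circ(\hat X-X)\|_F^2,\qquad
\min_\vartheta\sum_\ell\mu_\ell|z_\ell-e^{i\vartheta}x_\ell|^2\le\frac{2C'}{\tau_\mu}\|R\circ(\hat X-X)\|_F^2
$$

*for all $x\in\mathbb T^d$ and all $\mu$ with $\tau_\mu>0$. Here $C'=2C+1$.*

Our second application is to graphs that are not planar. Divide an image into a rectangular array of blocks, and let the windows be the $2\times2$ arrays of neighboring blocks. This describes a raster scan with half overlap. Join two pixels whenever they share a window.

**Corollary 3.3.** *Theorem 3.1 and Corollary 3.2 hold for these graphs with weights $w_{\ell,j}=\nu_\ell\nu_j$, for arbitrary $\nu_\ell\ge0$. The constants do not depend on the image size, the block size or $\nu$.*

For an object $y$ with known magnitudes, this includes the weights $1$, $|y_\ell y_j|$ and $|y_\ell y_j|^2$ considered in [11].

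Planarity does not make the exact problem easy.

**Proposition 3.4.** *The LSP is NP-hard on planar graphs, even with unit weights and all measurements equal to $-1$.*

## 4 Proofs

We write $\lesssim$ for an inequality up to an absolute constant. We may assume that $G$ is connected.

### 4.1 Reduction to one improvement step

Embed $G$ in the plane, orient its edges, and let $\mathcal F$ be the set of faces. We regard $\theta\in\mathbb R^E$ as a flow in the dual graph. Its divergence at a face is the signed sum of $\theta$ around that face. A *charge* is a vector $\rho\in\mathbb R^{\mathcal F}$ with sum zero, and $\Lambda$ is the lattice of integer charges. Put

$$
\|\theta\|^2=\sum_ew_e\theta_e^2,\qquad \mathcal E(\rho)=\min\{\|\theta\|^2:\operatorname{div}\theta=\rho\}.
$$

The energy $\mathcal E$ is a quadratic form. Write $\hat X_e=e^{2\pi i\eta_e}$ and set

$$
\mathcal C=\operatorname{div}\eta+\Lambda,\qquad \kappa=\min_{c\in\mathcal C}\mathcal E(c).
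$$

Fix a minimizer $c^*$ and its optimal flow $\theta^*$.

A vector $z=e^{2\pi i\varphi}$ has residuals $\theta_{\ell,j}\equiv\eta_{\ell,j}-\varphi_\ell+\varphi_j\pmod 1$, chosen in $[-\frac12,\frac12]$. They satisfy $\operatorname{div}\theta\in\mathcal C$ and $16\|\theta\|^2\le f(z)$.

Conversely, every integer charge is the divergence of an integer flow, and by planarity every divergence-free flow is a gradient on $G$. So every flow with divergence in $\mathcal C$ is congruent modulo $1$ to the residual of some $z$, and then $f(z)\le4\pi^2\|\theta\|^2$. Hence

$$
16\kappa\le\mathrm{OPT}\le4\pi^2\kappa,
$$

and it suffices to approximate $\kappa$. We will prove the following statement.

**Proposition 4.1.** *Given $c\in\mathcal C$, one can compute in randomized polynomial time a charge $c^{\rm new}\in\mathcal C$ with*

$$
\mathbb E\,\mathcal E(c^{\rm new})\le\tfrac12\mathcal E(c)+C_1\kappa,
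$$

*where $C_1$ is an absolute constant.*

*Proof of Theorem 3.1.* Start from a vector with zero residual on a maximum-weight spanning tree. The residual of any other edge $e$ is congruent to the signed sum of $\theta^*$ around its fundamental cycle. All weights on that cycle are at least $w_e$, so $w_e\theta_e^2\le d\kappa$. The initial energy is therefore at most $d|E|\kappa$.

Apply Proposition 4.1 $\lceil\log_2(d|E|)\rceil$ times, always keeping the better of the old and new charges. The final expected energy is at most $(1+2C_1)\kappa$. ∎

We describe the algorithm in exact arithmetic. Its optimization steps are an SDP, convex quadratic programs and network flow problems. The initial energy determines $\kappa$ within a polynomial factor, and all estimates tolerate constant factors and additive errors $O(\kappa)$. Polynomially many bits of precision therefore suffice.

### 4.2 Pairs and capacities

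For a pair of faces $a=(p,q)$, put $b_a=\mathbf 1_p-\mathbf 1_q$ and $r(a)=\mathcal E(b_a)$. Thus $r$ is effective resistance in the dual graph. For a multiset $H$ of pairs, put $r(H)=\sum_{a\in H}r(a)$. Any nonnegative symmetric cost $s$ on pairs defines a transport seminorm

$$
T_s(\rho)=\min\Big\{\sum_a|y_a|s(a):\ \rho=\sum_ay_ab_a\Big\}.
$$

We write $T=T_r$. For an integer charge, the minimum is attained at integer coefficients.

Let $\sigma=\sum y_ab_a$. Round each $y_a$ independently and without bias to a neighboring integer $Y_a$. The variance of $Y_a$ is at most $|y_a|$. So, for every charge $\rho$,

$$
\mathbb E\,\mathcal E\Big(\rho+\sum Y_ab_a\Big)\le\mathcal E(\rho+\sigma)+\sum|y_a|r(a),\qquad \mathbb E|Y_a|=|y_a|. \tag{3}
$$

A *capacity* is a vector $u\in[0,\infty)^E$. For $S\subseteq\mathcal F$, let $\partial S$ be the set of edges with exactly one side in $S$. Write

$$
u(S)=\sum_{e\in\partial S}u_e\quad\text{for a capacity},\qquad \sigma(S)=\sum_{p\in S}\sigma_p\quad\text{for a charge}.
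$$

We use three notions.

- A pair is *$u$-linked* if $u(S)\ge1$ for every $S$ that separates it.
- A charge $\sigma$ is *$u$-neutral* if $\sigma(S)=0$ whenever $u(S)<1$.
- A multiset of pairs is *$u$-thin* if every $S$ separates at most $u(S)$ of its pairs.

Given $H$, let $\xi_a$ be the optimal flow for $b_a$, and define $u_H=(\sum_{a\in H}\xi_a^2)^{1/2}$ edge by edge. Every pair in $H$ is $u_H$-linked, and $\|u_H\|^2=r(H)$.

The next lemma goes in the other direction. It uses the duality between cuts and vector-valued flows that also appears in [3].

**Lemma 4.2.** *If $H$ is $u$-thin, there are flows $\xi_a$ with $\operatorname{div}\xi_a=b_a$ and $\sum_{a\in H}\xi_a^2\le u^2$ on every edge. In particular, $r(H)\le\|u\|^2$. Moreover, $\mathcal E(\sum_H\lambda_ab_a)\le\|u\|^2$ whenever all $|\lambda_a|\le1$.*

*Proof.* By convex separation, the flows exist if every $\Phi:\mathcal F\to\mathbb R^H$ satisfies

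$$
\sum_{a=(p,q)\in H}\big(\Phi_a(p)-\Phi_a(q)\big)\le\sum_eu_e\|\Phi(e^+)-\Phi(e^-)\|_2 ,
$$

where $e^\pm$ are the faces on the two sides of $e$. The left side is at most $\sum_H\|\Phi(p)-\Phi(q)\|_2$. A Euclidean metric is a nonnegative combination of cut metrics, as one sees by projecting onto a Gaussian direction and taking level sets. Thinness therefore gives the inequality.

The charge in the last assertion is bounded by $u(S)$ on every $S$. By the max-flow min-cut theorem, it has a flow bounded by $u$. ∎

### 4.3 Thin families in planar graphs

The structural part of the proof is the following proposition. It does not involve the weights.

**Proposition 4.3.** *There is an absolute constant $\Gamma$ such that the following hold for every capacity $u$.*

*(a) One can compute in polynomial time a $\Gamma u$-thin forest on $\mathcal F$ that connects every $u$-linked pair.*

*(b) Suppose that $\sigma$ is $u$-neutral and $|\sigma(S)|\le u(S)$ for all $S$. Then $\sigma=\sum_{a\in H}\lambda_ab_a$, where $H$ is $\Gamma u$-thin and all $|\lambda_a|\le1$.*

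Part (a) is related to the thin trees of [21]. Here there is no connectivity assumption, so we first split the faces into groups that can be treated separately. The use of a minimal small cut for this purpose follows [19]. For $A\subseteq\mathcal F$, put

$$
u_A(S)=\min\{u(S'):S'\cap A=S\cap A\}.
$$

**Lemma 4.4.** *One can partition $\mathcal F$ in polynomial time into groups such that:*

1. *every $u$-linked pair lies in one group;*
2. *$u(S)>0.3$ whenever $S$ splits a group;*
3. *$\sum_Au_A(S)\le36\,u(S)$ for all $S$, where the sum is over the groups;*
4. *every $\sigma$ as in Proposition 4.3(b) satisfies $\sigma(A)=0$ and $|\sigma(S\cap A)|\le6\,u(S)$ for every group $A$ and all $S$.*

*Proof.* We work in rounds. Let $P$ be the set of faces not yet assigned, initially $\mathcal F$. Choose an inclusion-minimal $U\subseteq\mathcal F$ that meets $P$ and has $u(U)<1/2$. It can be found by repeated minimum cut computations, starting from $\mathcal F$. By minimality,

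$$
u(B)\ge\tfrac12\quad\text{for every }B\subsetneq U\text{ that meets }P. \tag{4}
$$

For $B\subseteq U$, write $\bar B=U\setminus B$. Let $\operatorname{in}(B)$ be the capacity between $B$ and $\bar B$, and let $\operatorname{out}(B)$ be the capacity between $B$ and $\mathcal F\setminus U$.

One of $B,\bar B$ meets $P$. Comparing (4) with $u(U)<1/2$ gives

$$
\operatorname{in}(B)\ge\min\{\operatorname{out}(B),\operatorname{out}(\bar B)\}.
$$

This minimum is also at most $1/4$. Hence, for every $S$, one of the sets $S'=S\cup U$ and $S'=S\setminus U$ satisfies

$$
u(S')\le u(S)-\big(\operatorname{in}(S\cap U)-\tfrac14\big)_+ . \tag{5}
$$

Call $B$ *weak* if both $B$ and $\bar B$ meet $P$ and $\operatorname{in}(B)\le0.3$. By (4), a weak set has $0.2\le\operatorname{out}(B)\le0.3$, and so $u(B)\le0.6$. The groups of this round are the classes of faces in $P\cap U$ that no weak set separates. They are found by minimum cuts. We then remove $U$ from $P$. Properties 1 and 2 follow directly.

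*Regions.* We claim that the groups of a round lie in disjoint sets $U_A\subseteq U$ with $U_A\cap P=A$ and $u(U_A)\le0.7$.

Two weak sets divide $U$ into four parts, whose cut values sum to less than $0.5+4\cdot0.3<2$. By (4), one of the parts misses $P$. Fix a face of $P\cap U$. The traces $Q=B\cap P$ of the weak sets that avoid this face are then pairwise nested or disjoint.

For each such $Q$, let $B_Q$ be an inclusion-minimal minimizer of $\operatorname{in}$ among the subsets of $U$ with trace $Q$. Submodularity gives $B_Q\subseteq B_{Q'}$ when $Q\subseteq Q'$. The cut inequality

$$
\operatorname{in}(B\setminus B')+\operatorname{in}(B'\setminus B)\le\operatorname{in}(B)+\operatorname{in}(B')
$$

gives $B_Q\cap B_{Q'}=\emptyset$ when $Q\cap Q'=\emptyset$.

The sets $B_Q$ thus divide $U$ into regions, and each group is the trace of one region. The complement of a region in $U$ is a disjoint union of weak sets. There are at most two of them, since each has $\operatorname{out}\ge0.2$. If there are two, the region has cut value at most $0.3+0.3+0.1$. Otherwise its cut value is at most $0.6$. This proves the claim.

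Suppose that $S$ splits $A$, and let $\delta_A$ be the capacity between $S\cap U_A$ and $U_A\setminus S$. By (4), $1\le u(U_A)+2\delta_A$, so $\delta_A\ge0.15$. Therefore

$$
u_A(S)\le u(S\cap U_A)\le\delta_A+0.7\le6\delta_A . \tag{6}
$$

*Property 3.* We show that the groups of one round satisfy

$$
\sum_Au_A(S)\le36\big(u_P(S)-u_{P\setminus U}(S)\big). \tag{7}
$$

Both sides depend only on $S\cap P$, so we may assume $u(S)=u_P(S)$. If $S$ splits no group, the left side vanishes and the right side is nonnegative. Otherwise $\operatorname{in}(S\cap U)>0.3$. Then (5) bounds the difference on the right from below by $\operatorname{in}(S\cap U)/6$, while (6) bounds the left side by $6\operatorname{in}(S\cap U)$. This proves (7). Summing over the rounds gives property 3.

*Property 4.* Let $\sigma_P$ be the restriction of $\sigma$ to $P$. Suppose that it satisfies both hypotheses of Proposition 4.3(b). Then $\sigma_P(U)=0$, so $\sigma_{P\setminus U}(S)=\sigma_P(S')$ with $S'$ as in (5). Thus both hypotheses persist to the next round.

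It follows that $\sigma(A)=\sigma_P(U_A)=0$. If $S$ splits $A$, then (6) gives

$$
|\sigma(S\cap A)|=|\sigma_P(S\cap U_A)|\le6\delta_A\le6u(S).\qquad∎
$$

The next lemma replaces $u$ by unit capacities.

**Lemma 4.5.** *There are a connected multigraph $Z$ and a map $\pi:\mathcal F\to V(Z)$ with the following properties, where $|\partial_ZB|$ is the number of edges leaving $B\subseteq V(Z)$.*

1. *$u(\pi^{-1}B)\le|\partial_ZB|$ for all $B$.*
2. *For every group $A$ and every $S$, some $B$ satisfies $\pi^{-1}B\cap A=S\cap A$ and $|\partial_ZB|\lesssim u_A(S)$.*

*If $u\le1$, they can be computed in polynomial time.*

*Proof.* Regard $u$ as a length function on $G$, and set $\Delta=0.1/(h+1)$. Subdivide the edges until all lengths are at most $\Delta$. This changes neither the faces nor the cut values.

Apply Theorem 2.2. Let $G'$ consist of a shortest path tree in each cluster together with all edges between clusters. We call the latter edges *connectors*. Let $Z$ be the dual of the graph obtained from $G'$ by contracting the trees. Its edges correspond to the connectors. Let $\pi$ send each face of $G$ to the face of $G'$ that contains it.

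The boundary of $\pi^{-1}B$ is an edge-disjoint union of cycles of $G'$. Each cycle alternates between connectors and tree paths of length at most $2\Delta$. Hence $u(\pi^{-1}B)\le3\Delta|\partial_ZB|$, which proves property 1.

For property 2, we may assume $u(S)=u_A(S)$. Every subgraph with even degrees is the boundary of a set of faces. Call the subgraph *trivial* if that set does not split $A$. Trivial subgraphs are closed under addition modulo $2$. By property 2 of Lemma 4.4, every closed walk of length at most $0.3$ is trivial modulo $2$.

Decompose $\partial S$ into cycles and discard those of length at most $0.3$. Cut the remaining cycles greedily into arcs of length at most $\Delta$. There are at most $3u(S)/\Delta$ arcs. By Theorem 2.2, the ends of each arc are joined by a walk in $G'$ with at most $h$ connectors and length at most $(3h+2)\Delta$. The arc and this walk form a trivial closed walk.

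Replace every arc by its walk and reduce modulo $2$. We obtain an even subgraph of $G'$ with at most $3h\,u(S)/\Delta$ connectors, which differs from $\partial S$ by a trivial subgraph. One of its two sides is the required $B$. ∎

*Proof of Proposition 4.3.* Suppose that, for each group $A$, we have a multiset of pairs in $A$ whose images under $\pi$ are joined by walks using each edge of $Z$ at most ten times in total. By Lemma 4.5, a set $S$ separates $O(u_A(S))$ of these pairs. By Lemma 4.4, the union over all groups is then $\Gamma u$-thin for an absolute $\Gamma$.

For (a), first replace $u$ by $\min(u,1)$, which preserves the linked pairs. Order the faces of each group along an Euler tour of a spanning tree of $Z$, and join consecutive faces. The resulting path $F_A$ uses each edge of $Z$ at most twice. The union of these paths is the forest.

For (b), construct the paths $F_A$ in the same way without truncating $u$. Since $\sigma(A)=0$, the restriction of $\sigma$ to $A$ is a combination of the $b_a$ with $a\in F_A$. Separating the fractional parts of the coefficients gives

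$$
\sigma|_A=\sum_{a\in F_A}\lambda_ab_a+m_A,\qquad|\lambda_a|\le1,
$$

where $m_A$ is an integer charge on $A$. By the two lemmas, $|m_A(\pi^{-1}B)|\le(6+2)|\partial_ZB|$. So the image of $m_A$ has an integer flow in $Z$ that is bounded by $8$ on every edge. A path decomposition of this flow pairs the positive and negative units of $m_A$. We take these pairs together with $F_A$. ∎

**Corollary 4.6.** *For arbitrary nonnegative weights,*

$$
T(m)\le\Gamma^2\mathcal E(m)\qquad\text{for every }m\in\Lambda, \tag{8}
$$

$$
T(\sigma)\le4\Gamma^2\,\|u\|\,\mathcal E(\sigma)^{1/2}\qquad\text{for every $u$-neutral }\sigma. \tag{9}
$$

*Proof.* Let $\xi$ be an optimal flow for the charge in question. An integer charge is $|\xi|$-neutral, so Proposition 4.3(b) and Lemma 4.2 give (8). For (9), apply them to $t\sigma$ with capacity $u+t|\xi|$. This gives $t\,T(\sigma)\le\Gamma^2(\|u\|+t\|\xi\|)^2$. Optimize over $t>0$. ∎

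### 4.4 The information supplied by the SDP

A rounded SDP solution is expensive only near its vortices. We construct several solutions for which these expensive sets are disjoint. For an edge set $K_k$, let $\mathcal E_k$, $r_k$ and $T_k$ be defined like $\mathcal E$, $r$ and $T$, with the weights on $K_k$ set to zero.

**Lemma 4.7.** *For each fixed $N\ge2$, one can compute in randomized polynomial time a capacity $g$, charges $c_1,\dots,c_N\in\mathcal C$ and edge sets $K_k\subseteq K_k^+$ such that:*

1. *$\mathbb E\|g\|^2\lesssim N^2\kappa$, and $\mathcal E_k(c_k)\le\|g\|^2$ for all $k$;*
2. *the sets $K_k^+$ are pairwise disjoint;*
3. *every cycle of $g$-length less than $1$ that contains an edge of $K_k$ lies in $K_k^+$.*

*Proof.* Take unit vectors $v_\ell$ with SDP cost at most $2\,\mathrm{OPT}$. We project them to a low-dimensional sphere, as in [7]. Let $\Omega$ be a $2\times d$ standard complex Gaussian matrix, and set $\psi_\ell=\Omega v_\ell/\|\Omega v_\ell\|_2$.

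For unit vectors $v$ and $v'=\gamma v+v^\perp$ with $v^\perp\perp v$, independence and $\mathbb E\|\Omega v\|_2^{-2}=1$ give

$$
\mathbb E\Big\|\frac{\Omega v}{\|\Omega v\|_2}-\frac{\Omega v'}{\|\Omega v'\|_2}\Big\|_2^2
\le4\,\mathbb E\frac{\|\Omega(v-v')\|_2^2}{\|\Omega v\|_2^2}
=4|1-\gamma|^2+8\|v^\perp\|_2^2\le8\|v-v'\|_2^2 .
$$

So $\epsilon_{\ell,j}=\|\psi_\ell-\hat X_{\ell,j}\psi_j\|_2$ satisfies $\mathbb E\|\epsilon\|^2\lesssim\kappa$. Put $g=2N\epsilon$ and

$$
\zeta^k_\ell=\cos(\pi k/N)\,\psi_{\ell,1}+\sin(\pi k/N)\,\psi_{\ell,2}.
$$

Let $K_k$ consist of the edges with $|\zeta^k|<1/(2N)$ at both ends. Define $K_k^+$ in the same way with threshold $1/N$.

For $k\ne k'$, we have $|\zeta_\ell^k|^2+|\zeta_\ell^{k'}|^2\ge1-\cos(\pi/N)\ge2/N^2$. This proves property 2. Along an edge $e$, the modulus $|\zeta^k|$ changes by at most $\epsilon_e$, which proves property 3.

Finally, let $z^k$ be the vector of phases of $\zeta^k$, with phase $1$ at zeros. Let $c_k$ be the divergence of its residual. Outside $K_k$ we have $|z^k_\ell-\hat X_{\ell,j}z^k_j|\le4N\epsilon_{\ell,j}$, so the residual there is bounded by $g$. This gives $\mathcal E_k(c_k)\le\|g\|^2$. ∎

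### 4.5 Proof of Proposition 4.1

We will find $c'\in\mathcal C$ for which $T(c'-c^*)$ is small compared with $\mathcal E(c)$, and then apply (3). To bound $T(c'-c^*)$ we use (9). The SDP will make $c'-c^*$ neutral for a small capacity, while rounding along a thin forest will control its energy.

Let $\theta$ be the optimal flow for $c$. Let $N$ be a large constant, to be chosen at the end, and put

$$
M=\mathcal E(c)+N^4\kappa .
$$

The constants in $\lesssim$ do not depend on $N$. The algorithm does not need to know $\kappa$.

**Step 1: a fractional solution.** Apply Lemma 4.7. Define a cost on pairs that charges only for flow in excess of a multiple of $\theta$:

$$
s(a)=\min\big\{\|(|\xi|-2\Gamma|\theta|)_+\|^2:\ \operatorname{div}\xi=b_a\big\}.
$$

Let $\rho$ minimize, over all real charges, the convex function

$$
\Psi(\rho)=\mathcal E(\rho)+T_s(\rho-c)+\sum_{k=1}^NT_k(\rho-c_k).
$$

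Write $\Psi^*=\Psi(c^*)$, so that $\Psi(\rho)\le\Psi^*$. We claim that

$$
\mathbb E\Psi^*\lesssim N^3\kappa\le M/N. \tag{10}
$$

By (8), $T_k(c^*-c_k)\le2\Gamma^2(\kappa+\|g\|^2)$. For the middle term, apply Proposition 4.3(b) to the integer charge $c^*-c$ with capacity $|\theta|+|\theta^*|$. Lemma 4.2 gives flows for the resulting pairs with

$$
\sum_a\xi_a^2\le\Gamma^2(|\theta|+|\theta^*|)^2 .
$$

On edges with $|\theta^*|\le|\theta|$, none of these flows exceeds $2\Gamma|\theta|$. On the other edges, their squares sum to at most $4\Gamma^2|\theta^*|^2$. Hence $T_s(c^*-c)\le4\Gamma^2\kappa$, and (10) follows.

**Step 2: a thin forest.** Write $\rho-c=\sum y_ab_a$, with coefficients attaining $T_s(\rho-c)$. Include each pair independently in a set $\mathcal R$ with probability $p_a=\min(1,N|y_a|)$. Let $F_0=F(\mathcal R)$ be the forest of Theorem 2.3, for the complete graph on $\mathcal F$ with lengths $r$.

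Let $\xi_a$ attain $s(a)$. Every pair of $\mathcal R$ is linked for the capacity

$$
2\Gamma|\theta|+\Big(\sum_{a\in\mathcal R}(|\xi_a|-2\Gamma|\theta|)_+^2\Big)^{1/2}.
$$

Proposition 4.3(a) and Lemma 4.2 therefore give $\operatorname{opt}(\mathcal R)\lesssim\|\theta\|^2+\sum_{\mathcal R}s(a)$. By (10), $\mathbb E\operatorname{opt}(\mathcal R)\lesssim M$.

Expand each $b_a$ along a shortest path for $\operatorname{dist}_{F_0}$, and collect the terms that belong to $F_0$. This gives

$$
\rho-c=\omega+\sigma,\qquad \omega\in\operatorname{span}\{b_a:a\in F_0\},\qquad T(\sigma)\le\sum_a|y_a|\operatorname{dist}_{F_0}(a).
$$

Pairs with $p_a=1$ contribute nothing to the last sum. For the others, $|y_a|=p_a/N$ and $\operatorname{dist}_{F_0}(a)\le\operatorname{dist}_{F(\mathcal R\setminus\{a\})}(a)$. Given Step 1, the latter distance is independent of whether $a\in\mathcal R$. Theorem 2.3 now yields

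$$
\mathbb E\,T(\sigma)\le\frac1N\,\mathbb E\sum_{a\in\mathcal R}\operatorname{dist}_{F(\mathcal R\setminus\{a\})}(a)\lesssim\frac MN. \tag{11}
$$

Put $u_0=u_{F_0}$. Then

$$
\mathbb E\|u_0\|^2=\mathbb E\,r(F_0)\lesssim M. \tag{12}
$$

Compute the $\Gamma u_0$-thin forest $F$ of Proposition 4.3(a). It connects the ends of every edge of $F_0$, so $\omega=\sum_{a\in F}t_ab_a$ for some real numbers $t_a$.

**Step 3: an integer solution.** Since the sets $K_k^+$ are disjoint, we can choose $k$ such that

$$
u_1=(\Gamma u_0+|\theta|)\,\mathbf 1_{K_k^+}\quad\text{satisfies}\quad\|u_1\|^2\le\frac1N\big\|\Gamma u_0+|\theta|\big\|^2. \tag{13}
$$

Minimize $T_k(c'-c_k)$ over the charges

$$
c'=c+\sum_{a\in F}t'_ab_a,\qquad\lfloor t_a\rfloor\le t_a'\le\lceil t_a\rceil .
$$

This is a minimum cost flow problem with integer bounds and integer demand $c-c_k$. It has an integer optimum, so we obtain $c'\in\mathcal C$.

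The choice $t'=t$ is feasible and gives the charge $\rho-\sigma$. Since $T_k\le T$, the optimum is at most $\Psi^*+T(\sigma)$. Hence $m=c'-c^*$ satisfies

$$
T_k(m)\le2\Psi^*+T(\sigma). \tag{14}
$$

**Step 4: the estimate for $T(m)$.** This step belongs only to the analysis. Write $m=\sum_{a\in H}b_a$ with $r_k(H)=T_k(m)$. Let $\xi_a$ now denote flows attaining $r_k(a)$, and put

$$
u_2=\Big(\sum_{a\in H}\xi_a^2\Big)^{1/2}\mathbf 1_{E\setminus K_k},\qquad u=g+u_1+u_2+|\theta^*| .
$$

We have $\|u_2\|^2=T_k(m)$. Lemma 4.7 and (10)–(14) give $\mathbb E\|u\|^2\lesssim M/N$.

We claim that $m$ is $u$-neutral. Let $u(S)<1$. Orient $\partial S$ with $S$ on its left, and decompose it into directed simple cycles. The function $\mathbf 1_S$ differs by a constant from the sum of the indicators of their left sides. Since $m$ has sum zero, it suffices to treat the case in which $\partial S$ is one cycle.

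- Suppose that the cycle avoids $K_k$. Since $u_2(S)<1$, it separates no pair of $H$. Thus $m(S)=0$.
- Otherwise it lies in $K_k^+$, by Lemma 4.7. Then $\Gamma u_0(S)<1$, so it separates no edge of $F$, and $(c'-c)(S)=0$. The integer $(c-c^*)(S)$ has modulus at most $(|\theta|+|\theta^*|)(S)<1$, so it vanishes too.

This proves the claim.

Next, $m+\sigma=\sum_{F}(t_a'-t_a)b_a+\rho-c^*$. By Lemma 4.2,

$$
\mathcal E(m+\sigma)^{1/2}\le\Gamma\|u_0\|+2\sqrt{\Psi^*}.
$$

By (3), there is an integer charge $\sigma'=\sum_{a\in H'}b_a$ with

$$
r(H')+\mathcal E(\sigma'-\sigma)\le2T(\sigma).
$$

The charge $m+\sigma'$ is $(u+u_{H'})$-neutral, and

$$
\mathbb E\|u+u_{H'}\|^2\lesssim M/N,\qquad \mathbb E\,\mathcal E(m+\sigma')\lesssim M.
$$

We have $T(m)\le T(m+\sigma')+r(H')$. So (9) and the Cauchy–Schwarz inequality give

$$
\mathbb E\,T(c'-c^*)\lesssim M/\sqrt N. \tag{15}
$$

**Step 5: the output.** Minimize

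$$
\mathcal E\Big(c'+\sum y_ab_a\Big)+\sum|y_a|r(a)
$$

over real $y$. The minimum is at most $\kappa+T(c^*-c')$. Round the minimizer as in (3) to obtain $c^{\rm new}\in\mathcal C$. By (15), for an absolute constant $C_2$,

$$
\mathbb E\,\mathcal E(c^{\rm new})\le\kappa+\frac{C_2}{\sqrt N}\big(\mathcal E(c)+N^4\kappa\big).
$$

Choosing $N\ge\max(2,4C_2^2)$ proves the proposition. ∎

### 4.6 The remaining statements

*Proof of Corollary 3.2.* The first bound follows from (2) and $f(z)\le2Cf(x)$. For the second, let $\gamma$ be the $\mu$-weighted mean of $v_\ell=x_\ell^*z_\ell$. Then

$$
\min_\vartheta\sum\mu_\ell|v_\ell-e^{i\vartheta}|^2=2(1-|\gamma|)\sum\mu_\ell\le2\sum\mu_\ell|v_\ell-\gamma|^2\le\frac{2\mathcal D(z,x)}{\tau_\mu}.\qquad∎
$$

*Proof of Corollary 3.3.* Discard the pixels with $\nu_\ell=0$ and any empty blocks. Put $\hat X_{\ell,\ell}=1$ and $\nu_B=\sum_{\ell\in B}\nu_\ell$.

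We first fix the relative phases inside each block. At most nine blocks share a window with $B$, including $B$ itself. Let $\hat B$ be the heaviest of them. Draw $k_B\in\hat B$ with probabilities proportional to $\nu$, and restrict (1) to vectors of the form

$$
z_\ell=\hat X_{\ell,k_B}\zeta_B\qquad(\ell\in B,\ |\zeta_B|=1).
$$

Let $\tilde x$ minimize (1), and try $\zeta_B=\tilde x_{k_B}$. The weighted degree of $\ell\in B$ is at most $9\nu_\ell\nu_{\hat B}$, so

$$
\mathbb E\sum_\ell\deg(\ell)|z_\ell-\tilde x_\ell|^2\le18\,\mathrm{OPT}.
$$

Also $f(z)\le3f(\tilde x)+3\sum_\ell\deg(\ell)|z_\ell-\tilde x_\ell|^2$. The restricted optimum therefore has expectation at most $57\,\mathrm{OPT}$.

In the restricted problem, the cost inside a block is constant. The cost between two adjacent blocks has the form

$$
2(\nu_B\nu_{B'}-\lambda)+\lambda|\zeta_B-\chi\zeta_{B'}|^2,\qquad 0\le\lambda\le\nu_B\nu_{B'},\quad|\chi|=1 .
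$$

Replacing the second occurrence of $\lambda$ by $\nu_B\nu_{B'}$ increases this expression by a factor of at most $3$. The constant terms are nonnegative. It thus suffices to approximate a synchronization problem on the blocks with weights $\nu_B\nu_{B'}$.

In each window with four nonempty blocks, delete the diagonal that avoids the heaviest block. The remaining graph is planar. Apply Theorem 3.1 to it to obtain $\zeta$, and let $v=\zeta/\tilde\zeta$, where $\tilde\zeta$ is optimal for the full block problem. If the diagonal $BB'$ was deleted and $A$ is the heaviest block of its window, then

$$
\nu_B\nu_{B'}|v_B-v_{B'}|^2\le2\nu_A\nu_B|v_A-v_B|^2+2\nu_A\nu_{B'}|v_A-v_{B'}|^2 .
$$

Each grid edge lies in at most two windows. So $\mathcal D(\zeta,\tilde\zeta)$ on the full block graph is at most five times its value on the planar subgraph. The two inequalities in (2) now give the constant factor. The proof of Corollary 3.2 applies unchanged. ∎

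*Proof of Proposition 3.4.* We reduce from 3-colorability of a connected planar graph [13] with $n$ vertices and $m$ edges. For every edge $e=\{\ell,j\}$, add a vertex adjacent to $\ell$ and $j$. The graph remains planar. With unit weights and measurements $-1$,

$$
f(z)=3m+\sum_{e=\{\ell,j\}}|z_\ell+z_j+z_e|^2 .
$$

A proper coloring by cube roots of unity gives $\mathrm{OPT}=3m$.

Conversely, suppose $f(z)\le3m+(10n)^{-2}$. Then the angle across each original edge is within $1/(5n)$ of $\pm2\pi/3$. After a global rotation, every original vertex is within angle $1/5$ of a cube root of unity. These roots form a proper coloring. ∎

## 5 Discussion and future work

On planar graphs and on half-overlapping ptychographic scans, the recovery guarantee of the weighted LSP is available in polynomial time, up to an absolute constant. The SDP enters only through Lemma 4.7. The vortices are placed by comparison with the true optimum, which is why the logarithmic gap of the SDP does not limit the result. Inequality (8)—on a planar network, the resistance cost of matching integer charges is at most a constant times their energy—may be of use elsewhere.

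The constant in Theorem 3.1 is very large, and we have neither optimized it nor implemented the algorithm. A fast method with the same guarantee would be valuable. Proposition 3.4 also leaves open whether the factor can be reduced to $1+\varepsilon$ for every fixed $\varepsilon>0$.

Planarity is used to describe the solutions by charges on faces and to construct the thin families. Our proof does not cover general graphs, periodic two-dimensional scans, or ptychographic weights that are not of product form.
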